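# The Integrality Gap of No-Bottleneck Unsplittable Flow in Highly Connected Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the *unsplittable flow problem* (UFP) in undirected graphs whose cuts are large, although their edges may be small. Scale the largest demand to 1. Suppose that every edge has capacity at least 1 and every cut has capacity at least $\lambda$, where $\log^{40}n\le\lambda\le n$ and $n$ is the number of vertices. Under these assumptions we prove the following.

- UFP has a randomized $O(\sqrt{\log n/\log\lambda})$ approximation that violates no capacity. The ratio is constant when $\lambda=n^{\Omega(1)}$.
- The worst-case integrality gap of the flow relaxation is $\Theta(\sqrt{\log n/\log\lambda})$.
- If every capacity is at least an integer $B$, the ratio becomes $O((\log n/\log\lambda)^{1/(B+1)})$. For each fixed $B$, this exponent is the best possible against the relaxation.

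The previously published guarantee for edge-disjoint paths in such graphs is polylogarithmic. Our algorithm rounds the relaxation at random and then repairs every overloaded edge with detours.

## 1 Introduction

An instance of the *unsplittable flow problem* consists of an undirected graph $G=(V,E)$ on $n$ vertices, capacities $c_e$, and $k$ terminal pairs $(s_i,t_i)$ with demands $\rho_i$ and profits $w_i$. We must choose some of the pairs, and one path for each, so that the capacities are respected and the total profit is maximized. Unit demands, capacities and profits give the *edge-disjoint paths* problem (EDP).

We scale so that $\max_i\rho_i=1$, and let $B\ge1$ be an integer with $c_e\ge B$ for all $e$. Thus $B=1$ is the usual *no-bottleneck* assumption.

Chakrabarti, Chekuri, Gupta and Kumar [4] exploit two features that make this problem easier. The first is capacity. Edges of capacity $\Omega(\log n)$ do no harm in randomized rounding, and if each flow path has at most $d$ other edges, the loss is $O(d^{1/B})$. The second is expansion, which keeps $d$ small. One of their bounds is better than this pattern suggests: on strong constant-degree expanders with uniform capacities they obtain $O(\sqrt{\log n})$, although typical paths have length $\Omega(\log n)$.

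We ask what happens when only the *cuts* are large compared with the demands. Does the square root survive without expansion? How does the loss fall as the minimum cut grows, and when does it become constant? Ordinary randomized rounding gains nothing from this hypothesis, since every edge may have capacity 1 and the paths may be very long.

### 1.1 Our Results

Suppose that every cut has capacity at least $\lambda$, where $\log^{40}n\le\lambda\le n$. A larger $\lambda$ can be replaced by $n$. Write

$$\gamma=\frac{\log n}{\log\lambda}.$$

For such graphs we prove the following.

- UFP has a randomized $O(\gamma^{1/(B+1)})$ approximation relative to the flow relaxation, with an absolute implied constant (Corollary 3.4). Capacities, demands and profits may all be non-uniform.
- If the pairs of an EDP instance can all be routed fractionally using at most a $c_0/\sqrt\gamma$ fraction of each edge, then they can *all* be joined by edge-disjoint paths (Theorem 3.3). Here $c_0>0$ is an absolute constant.
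- The integrality gap can be $\Omega(\sqrt\gamma)$ for $B=1$, and $\Omega((\gamma/\log 2\gamma)^{1/(B+1)})$ for each fixed $B\ge2$ (Theorem 4.1).

For $B=1$ the worst-case gap is therefore determined up to a constant factor throughout this range of $\lambda$. It is $\Theta(\sqrt{\log n/\log\log n})$ at the lower end, and $\Theta(1/\sqrt\delta)$ at $\lambda=n^\delta$.

### 1.2 Techniques

Take $B=1$, scale the fractional solution by $p$, and sample paths. The alteration step of [4] would now discard paths that collide. We keep them, and replace each excess use of an edge by a detour. About a $p^2$ fraction of the edges need detours, and we show that detours inflate the required capacity by a factor $O(\gamma)$. Hence $p\approx1/\sqrt\gamma$ is affordable.

The difficulty is that the detours must be integral and must avoid both the sampled paths and one another. Moreover, a single long path can saturate an entire cut, so the free edges are far from independent.

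We first make every path *thin*, meaning that it uses only a small part of each cut. To do so, we apply the shortcutting idea of [12, 4] to crossings of cluster boundaries in Räcke's hierarchy [13]. Next, a matrix martingale shows that sums of thin random vectors are concentrated on all cuts at once, in the spirit of spectral sparsification [16]. This also applies to the overflow, which is not a linear function of the paths. An auxiliary lemma, assembled from the metric decompositions of [2, 8], turns these cut estimates into fractional detours. Finally, we sample the detours one at a time, recomputing the flow after each, and show that the estimates persist to the end.

### 1.3 Relationship to Previous Work

In general undirected graphs, the integrality gap of no-bottleneck UFP is $\Theta(\sqrt n)$ [5, 10]. It is constant when every edge has capacity $\Omega(\log n)$ [14]. Chuzhoy and Li [7] give a polylogarithmic approximation for EDP when each edge may be used twice.

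The closest result is that of Rao and Zhou [15], who give a polylogarithmic approximation for EDP when the minimum cut is $\Omega(\log^5n)$. Their analysis loses logarithmic factors however large the minimum cut is. We know of no published sub-logarithmic ratio for this class, even when $\lambda=n^{0.1}$. Our connectivity requirement is stronger than theirs.

The $O(\sqrt{\log n})$ bound of [4] rests on Frieze's routing theorem [9] and concerns constant-degree graphs, so it is not a special case of ours. The general bounds of [4, 12] depend on the flow number, which can be polynomial in $n$ in the graphs considered here.

Andrews et al. [1] prove a gap of $\Omega((\log n/(\log\log n)^2)^{1/(B+1)})$ for constant congestion $B$, with no connectivity requirement. Our lower bounds use their distinction between intended paths and long paths, together with the planar example of [10]. The added step makes the graph highly connected without creating short routes.

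## 2 Preliminaries

Throughout, $n$ exceeds a sufficiently large absolute constant. We take $G$ to be simple. With unit demands and integer capacities, parallel edges can be merged without changing the problem.

### 2.1 The LP Relaxation

Let $\mathcal P_i$ be the set of $s_i$–$t_i$ paths. The relaxation maximizes $\sum_iw_ix_i$ subject to

$$\sum_{\pi\in\mathcal P_i}f_\pi=x_i\le1,\qquad \sum_i\sum_{\pi\in\mathcal P_i:\,e\in\pi}\rho_if_\pi\le c_e,\qquad f\ge0 .$$

It can be solved in polynomial time. A flow has *congestion* $\theta$ if it puts load at most $\theta c_e$ on each edge $e$.

For $D,R\in\mathbb R_+^E$, we say that $D$ is *routable in $R$ with congestion $\theta$* if $D_e$ units can be sent between the ends of every edge $e$, simultaneously and fractionally, within capacities $\theta R$. By LP duality, this holds if and only if

$$\langle d,D\rangle\le\theta\langle d,R\rangle\quad\text{for every metric $d$ on $V$},\tag{2.1}$$

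where $\langle d,z\rangle=\sum_{uv\in E}d(u,v)z_{uv}$.

### 2.2 Thin Paths, Hierarchies, and Covers

Let $\partial S$ be the set of edges leaving $S$. Let $\delta_S(u,v)$ be 1 if $S$ separates $u$ from $v$, and 0 otherwise. Inequalities between vectors are coordinatewise.

**Definition 2.1 (Cut norm)** *For $z\in\mathbb R^E$, let*
$$\|z\|=\max_{\emptyset\ne S\subsetneq V}\frac{|z(\partial S)|}{c(\partial S)}.$$
*A path is $\tau$-thin if its indicator vector has norm at most $\tau$.*

We use three known decomposition theorems. The first is Räcke's hierarchy [13], in the constructive form of Bienkowski, Korzeniowski and Räcke [3].

**Theorem 2.2** *There are integers $h=O(\log n)$ and $q=O(\log^3n)$ with the following property. Given a connected graph with positive integer capacities, one can compute, in time polynomial in $n$ and the largest capacity, successively finer partitions $\mathcal A_0=\{V\},\mathcal A_1,\dots,\mathcal A_h$, the last into singletons. For $i<h$ and $u\in A\in\mathcal A_i$, let $\omega_A(u)$ be the capacity of the edges at $u$ that leave its part of $\mathcal A_{i+1}$. Then the demands $\omega_A(u)\omega_A(v)/\omega_A(A)$, for $(u,v)\in A^2$, can be routed inside $G[A]$ with congestion $q$.*

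We may assume $\mathcal A_1\ne\{V\}$. A *cluster* is a part of one of $\mathcal A_1,\dots,\mathcal A_h$, with parts at different levels regarded as different. Put $\kappa=2qh=O(\log^4n)$.

**Theorem 2.3 (Fakcharoenphol, Rao and Talwar [8])** *Every $n$-point metric $d$ has random partitions $\Pi_j$, $j\in\mathbb Z$, into parts of diameter at most $2^j$, such that for all $u,v$,*
$$\sum_j2^j\Pr[\Pi_j\text{ separates }u,v]=O(\log n)\,d(u,v).$$

**Theorem 2.4 (Awerbuch and Peleg [2])** *For every $n$-point metric, $r>0$ and integer $g\ge1$, there is a family of sets of diameter at most $4gr$ such that every ball of radius $r$ lies in one of them, and every point lies in at most $2gn^{1/g}$ of them.*

## 3 Approximation Bounds for UFP Based on Connectivity

We first show how to make flow paths thin, and then give the rounding algorithm. The algorithm applies the rerouting both to the original graph and to what remains of it.

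### 3.1 Rerouting Using Thin Paths

**Theorem 3.1** *Suppose the capacities are integers and every cut has capacity at least $\lambda>0$. There is a randomized procedure that turns any path into a $(4\kappa^2/\lambda)$-thin path with the same ends. When it is applied to the paths of a flow of congestion $\theta$, the expected load on each edge $e$ is at most $2\theta c_e$. Its running time is polynomial in $n$ and the largest capacity.*

We need a version of the known fact that the hierarchy approximates all cuts.

**Lemma 3.2** *For every $S\subseteq V$ there are numbers $\sigma_A\in\{0,\pm1\}$, indexed by the clusters, such that $\mathbf 1_S-\sum_A\sigma_A\mathbf 1_A$ is constant on $V$ and*
$$\sum_A|\sigma_A|\,c(\partial A)\le\kappa\,c(\partial S).$$

**Proof:** For a part $A$ at level $i<h$, including $V$, set $b_A=1$ if $\omega_A(A\cap S)>\omega_A(A\setminus S)$, and $b_A=0$ otherwise. Let $m_A$ be the smaller of these two weights. The demands of Theorem 2.2 send at least $m_A$ across $S$, so $m_A\le q\,c(\partial S\cap E(G[A]))$. For $A=\{v\}$ at level $h$, set $b_A=\mathbf 1_S(v)$ and $m_A=0$. Summing over levels gives $\sum m_A\le qh\,c(\partial S)$.

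For a cluster $A$ with parent $A'$, put $\sigma_A=b_A-b_{A'}$. The first assertion follows by telescoping.

Suppose $\sigma_A\ne0$. Then, for every $u\in A$, the value $\mathbf 1_S(u)$ differs from $b_A$ or from $b_{A'}$. The capacity of $\partial A$ at $u$ equals $\omega_{A'}(u)$, and it is at most $\omega_A(u)$ if the level of $A$ is less than $h$. Therefore
$$c(\partial A)\le m_A+\omega_{A'}(\{u\in A:\mathbf 1_S(u)\ne b_{A'}\}).$$
The last terms add up to at most $m_{A'}$ over the children of $A'$. The total is thus at most $2\sum m_A\le\kappa\,c(\partial S)$. ∎

**Proof of Theorem 3.1:** Let $K=2\kappa$. We maintain a walk and process the clusters level by level, starting at level 1.

Suppose the walk crosses $\partial A$ more than $2K$ times when $A$ is processed. Choose uniformly one of its first $K$ crossings and one of its last $K$. Let $u$ and $v$ be their ends in $A$. Choose $y\in A$ with probability $\omega_A(y)/\omega_A(A)$. Replace the part of the walk between these occurrences of $u$ and $v$ by a $u$–$y$ path and a $y$–$v$ path, both sampled from the flow of Theorem 2.2. At level $h$ we have $u=v$, and simply delete this part. At the very end, erase loops.

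After $A$ is processed, the walk crosses $\partial A$ at most $2K$ times. Steps at the same or a later level add edges only within $A$ or within its complement, so they add no crossings. By Lemma 3.2, each cut $\partial S$ is covered by the boundaries of at most $\kappa c(\partial S)/\lambda$ clusters. The final path therefore has at most $4\kappa^2c(\partial S)/\lambda$ edges in $\partial S$.

Now suppose that the expected load before some level, counted with multiplicity, is at most $\theta'c$. For a cluster $A$ at this level, the expected amount of flow that starts a shortcut at $u\in A$ is at most $\theta'\omega_A(u)/K$. The same bound holds for the flow that ends a shortcut there. The shortcuts thus add load at most $2q\theta'c_e/K=\theta'c_e/(2h)$ to an edge $e$ inside $A$. Since clusters at one level are disjoint, the final congestion is at most $(1+1/(2h))^h\theta\le2\theta$. ∎

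### 3.2 Rounding a Lightly Loaded Solution

Let $\frac12\log^{40}n\le\lambda\le n$ and $1\le B\le n$. Define
$$g=\left\lceil\frac{10\log n}{\log\lambda}\right\rceil,\qquad \mu=\frac1{1000g},\qquad p=\frac{\mu^{1/(B+1)}}4 .$$

**Theorem 3.3** *Suppose all demands are 1, all capacities are integers at least $B$, and every cut has capacity at least $\lambda$. Let $(x,f)$ be a fractional solution of congestion $p/2$. There is a randomized polynomial-time algorithm that selects each pair $i$ independently with probability $x_i$ and, with probability at least $1-2/n$, routes all selected pairs within the capacities.*

Taking $B=1$ and all $x_i=1$ gives the statement about EDP in Section 1.1. We derive the approximation ratio before proving the theorem.

**Corollary 3.4** *Consider UFP with demands at most 1, capacities at least an integer $B\ge1$, and all cuts of capacity at least $\lambda$, where $\log^{40}n\le\lambda\le n$. In polynomial time we can find a random feasible solution whose expected profit is $\Omega(\gamma^{-1/(B+1)})$ times the LP optimum.*

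**Proof:** First, in the setting of Theorem 3.3, fractional profit $W$ yields expected integral profit at least $W/16$. If some $w_i\ge W/16$, we route that pair alone. Otherwise the selected profit has mean $W$ and variance at most $W^2/16$, so it is at least $W/2$ with probability at least $3/4$. With probability at least $1/2$, this happens and the routing also succeeds. If the routing fails, we output nothing.

General demands are handled by grouping, as in [11, 6]. We may assume $B\le n$, since $\gamma^{1/(n+1)}=O(1)$. Define $p$ using $\lambda/2$ in place of $\lambda$, and multiply an optimal LP solution by $p/32$.

Treat the pairs with $\rho_i>1/8$ as having unit demands, with capacities $\lfloor c_e\rfloor$. All cuts have capacity at least $\lambda/2$, and the load on $e$ is at most $pc_e/4\le(p/2)\lfloor c_e\rfloor$. So the first paragraph applies to these pairs.

Divide the other pairs into classes $j\ge3$ according to $2^{-j-1}<\rho_i\le2^{-j}$. Let $y^j_e$ be the sum of $f_\pi$ over paths of class $j$ through $e$. Then $\sum_j2^{-j}y_e^j\le pc_e/16$. Treat each nonempty class as a unit-demand instance with capacities $c_e^j=\lceil c_e+2y_e^j/p\rceil$. The first paragraph applies to each class. The union of their routings is feasible for the original demands, because
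$$\sum_{j\ge3}2^{-j}c_e^j\le\sum_{j\ge3}2^{-j}\left(2c_e+\frac{2y_e^j}{p}\right)\le\frac{c_e}2+\frac{c_e}8 .$$
The better of the two solutions has expected profit $\Omega(p)$ times the LP optimum. ∎

For the rest of this section, assume the hypotheses of Theorem 3.3. Reducing all capacities to at most $n+\lceil2k/p\rceil$ preserves these hypotheses, so Theorem 3.1 runs in polynomial time. Set
$$\tau=\frac{16\kappa^2}{\lambda},\qquad \varepsilon=\frac{\log^{10}n}{\sqrt\lambda},\qquad \eta=\frac1{g\log^2n}.$$
We will use the following concentration bound, which is proved in the appendix.

**Lemma 3.5** *Let $X_1,\dots,X_T\in\mathbb R_+^E$ be random vectors adapted to a filtration, and let $\bar X_t$ be the conditional expectation of $X_t$ given the past. Suppose that always $\|X_t\|\le\tau$ and $\|\sum_t\bar X_t\|\le1$. Then, with probability $1-n^{-\omega(1)}$,*
$$\Big\|\sum_{s\le t}(X_s-\bar X_s)\Big\|\le\varepsilon\qquad\text{for all }t.$$

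#### 3.2.1 Finding Fractional Detours

**Lemma 3.6** *Let $D,R\in\mathbb R_+^E$ and $\nu\ge0$. Suppose that $D\le\nu c+z$ and $R\ge c/2-z'$, where $z,z'\in\mathbb R^E$ have norm at most $2\varepsilon$. Then $D$ is routable in $R$ with congestion $112g(\nu+\eta)$.*

**Proof:** We verify (2.1) for a metric $d$. To this end we construct $\tilde d=\sum_Sa_S\delta_S$, with real coefficients, such that
$$d\le\tilde d\le28g\,d,\qquad \sum_S|a_S|\delta_S\le\Lambda d,\qquad \Lambda=O(g^2n^{1/g}\log n).\tag{3.1}$$

Fix $r=2^j$ and draw $\Pi_j$ from Theorem 2.3. Choose a representative of each part, and let $\bar u$ represent the part containing $u$. Take the cover of Theorem 2.4 for radius $3r$, and let $C(\bar u)$ be a member containing the ball of that radius around $\bar u$. Define
$$\chi_j(u,v)=\tfrac12\big(\mathbf 1[\bar v\notin C(\bar u)]+\mathbf 1[\bar u\notin C(\bar v)]\big).$$
If $d(u,v)\le r$, then $d(\bar u,\bar v)\le3r$ and $\chi_j(u,v)=0$. If $d(u,v)>14gr$, then $d(\bar u,\bar v)>12gr$ and $\chi_j(u,v)=1$. Summing geometric series shows that
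$$\tilde d=14g\sum_j2^j\,\mathrm E[\chi_j]$$
lies between $d$ and $28gd$.

For a member $C$ of the cover, the sets $U_C=\{u:C(\bar u)=C\}$ and $W_C=\{u:\bar u\notin C\}$ are disjoint. Hence
$$\chi_j=\tfrac14\sum_C\big(\delta_{U_C}+\delta_{W_C}-\delta_{U_C\cup W_C}\big).$$
At a pair $(u,v)$, every term vanishes if $\bar u=\bar v$. Otherwise only members containing $\bar u$ or $\bar v$ contribute, so the absolute values of the terms sum to at most $3gn^{1/g}$. Theorem 2.3 now gives the rest of (3.1).

Since $n^{1/g}\le\lambda^{0.1}$ and $g=o(\log n)$, we have
$$\varepsilon\Lambda/\eta=O(g^3\lambda^{-0.4}\log^{13}n)=o(1).$$
Consequently,
$$|\langle\tilde d,z\rangle|\le2\varepsilon\sum_S|a_S|c(\partial S)\le2\varepsilon\Lambda\langle d,c\rangle\le\eta\langle\tilde d,c\rangle,$$
and the same holds for $z'$. As $\tilde d$ is nonnegative,
$$\langle d,D\rangle\le\langle\tilde d,D\rangle\le(\nu+\eta)\langle\tilde d,c\rangle,\qquad 28g\langle d,R\rangle\ge\langle\tilde d,R\rangle\ge\tfrac14\langle\tilde d,c\rangle .$$
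These two inequalities imply (2.1) with the claimed congestion. ∎

#### 3.2.2 Making the Detours Integral

**Proof of Theorem 3.3:** The algorithm has two phases.

**Selection Phase:** Independently for each pair $i$, choose $\pi\in\mathcal P_i$ with probability $f_\pi$, and no path with probability $1-x_i$. Apply Theorem 3.1 to the chosen path. Let $P_i$ be the indicator vector of the result, or zero if there is none. The $P_i$ are independent, $\|P_i\|\le\tau$, and $P=\sum_iP_i$ satisfies $\mathrm E[P]\le pc$. Define the overflow and the spare capacity by
$$D=(P-c)_+,\qquad R_0=(c-P)_+ .$$

Since $D_e\le\binom{P_e}{c_e+1}$, independence gives
$$\mathrm E[D_e]\le\frac{(pc_e)^{c_e+1}}{(c_e+1)!}\le(\mathrm ep)^{c_e+1}\le\mu .$$
In particular, $M=\sum_eD_e$ is at most $n^3$ with probability at least $1-1/n$.

Lemma 3.5 gives $\|P-\mathrm E[P]\|\le\varepsilon$ with probability $1-n^{-\omega(1)}$. To obtain the same bound for $D$, let
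$$D^{-i}=(P-P_i-c)_+,\qquad X_i=\mathrm E[D-D^{-i}\mid P_1,\dots,P_i].$$
Then $0\le X_i\le P_i$, so $\|X_i\|\le\tau$ and $\sum_i\bar X_i\le pc$. Because $D^{-i}$ does not depend on $P_i$,
$$X_i-\bar X_i=\mathrm E[D\mid P_1,\dots,P_i]-\mathrm E[D\mid P_1,\dots,P_{i-1}].$$
These differences sum to $D-\mathrm E[D]$, and Lemma 3.5 applies again. Thus, with probability at least $1-1/n-n^{-\omega(1)}$,
$$M\le n^3,\qquad D\le\mu c+z,\qquad R_0\ge\tfrac34c-z',\qquad\|z\|,\|z'\|\le\varepsilon.\tag{3.2}$$
Fix an outcome satisfying (3.2).

**Repair Phase:** Remove each edge $e$ from $D_e$ of the paths that use it. This leaves $M$ *gaps*, which we close one at a time. After $t$ steps, let $D_t\in\mathbb Z_+^E$ count the remaining gaps, and let $R_t\in\mathbb Z_+^E$ be the unused capacity. Put
$$\theta_t=112g\left(\mu\frac{M-t}M+\eta\right).$$
For $t=0,\dots,M-1$, do the following.

1. Abort if $R_t$ has a cut of capacity less than $\lambda/4$, or if $D_t$ is not routable in $R_t$ with congestion $\theta_t$. Otherwise compute such a routing.
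2. Choose a remaining gap uniformly at random, and sample a path from its unit of flow.
3. Apply Theorem 3.1 to this path in the graph with capacities $R_t$, omitting edges of capacity zero. Close the gap with the resulting path, and subtract its indicator vector $Q_t$ from $R_t$.

If the algorithm never aborts, all selected pairs are joined by walks that together respect the capacities. Erasing loops gives the required paths. It remains to show that an abort has probability $n^{-\omega(1)}$. For the analysis, continue to draw gaps after an abort, with $Q_t=0$.

We first control the unused capacity. Since $R_t\le c$, Theorem 3.1 gives $\|Q_t\|\le\tau$ and $\bar Q_t\le2\theta_tc/(M-t)$. Hence
$$\sum_t\bar Q_t\le224g\big(\mu+\eta(1+3\ln n)\big)c\le c/4 .$$
By Lemma 3.5 and (3.2), with probability $1-n^{-\omega(1)}$ we have, for all $t$,
$$R_t\ge c/2-z_t',\qquad\|z'_t\|\le2\varepsilon .\tag{3.3}$$

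Next we control the remaining gaps. At time $t$ they form a uniformly random subset of size $M-t$. Suppose instead that each gap were kept independently with probability $(M-t)/M$. A single gap has norm at most $1/\lambda\le\tau$, and $\|D\|\le\mu+\varepsilon\le1$. By Lemma 3.5, this sample is within $\varepsilon$ of $\frac{M-t}MD$ in norm, except with probability $n^{-\omega(1)}$.

The most likely size of the sample is $M-t$, so that size has probability at least $1/(M+1)$. Conditioning on it, and taking a union bound over $t$, multiplies the failure probability by at most $M(M+1)=O(n^6)$. So with probability $1-n^{-\omega(1)}$ we have, for all $t$,
$$D_t\le\mu\frac{M-t}Mc+z_t,\qquad\|z_t\|\le2\varepsilon.\tag{3.4}$$

When (3.3) holds, every cut of $R_t$ has capacity at least $(1/2-2\varepsilon)\lambda\ge\lambda/4$. When (3.4) also holds, Lemma 3.6 supplies the routing required in step 1. Thus no abort occurs. ∎

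## 4 Integrality Gap

**Theorem 4.1** *Fix $B\ge1$, and let $\log^{40}n\le\lambda\le n$. There is an $n$-vertex instance with unit demands and profits, integer capacities at least $B$, and all cuts of capacity at least $\lambda$, whose integrality gap is*

1. *$\Omega(\sqrt\gamma)$ if $B=1$;*
2. *$\Omega((\gamma/\log2\gamma)^{1/(B+1)})$ if $B\ge2$.*

Constants in this section may depend on $B$. We may assume that $\lambda$ is an integer and that $\gamma$ is large, since the theorem is trivial for bounded $\gamma$. The following lemma raises the connectivity of an instance.

**Lemma 4.2** *Let $H$ be an instance with $k$ pairs $s_i\ne t_i$, unit demands and profits, and all capacities $B$. Suppose that $H$ has maximum degree at most $\lambda$, at most $Lk\le n$ vertices, and at most $Lk$ edges. Suppose that $x\equiv1/2$ is feasible, while at most $ak$ pairs can be routed together on paths of at most $\ell\ge1$ edges. If $2\ell+2\le\lambda$ and $\lambda^{6\ell}\le n$, then there is an instance of the kind described in Theorem 4.1 with gap $\Omega(1/(a+L/\ell))$.*

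**Proof:** Take $N=\lfloor n\lambda/(Lk)\rfloor$ disjoint copies of $H$. Let $U$ be their combined vertex set, so that $|U|\le n\lambda$. Choose a uniformly random map $\phi:U\to\mathbb Z_n$. The multigraph $G$ consists of the images of all edges, with loops removed, and the cycle on $\mathbb Z_n$ with capacity $B\lambda$ on each edge. Every cut has capacity at least $\lambda$, and the total capacity is at most $2Bn\lambda\le4BNLk$.

A *jump* joins distinct $u,v\in U$ whose images are within distance $\ell$ on the cycle. Call a terminal pair *bad* if its ends are joined by a sequence of distinct vertices of $U$ with at most $2\ell+1$ steps, where each step is designated either as an edge of a copy or as a jump, and at least one is a jump.

Fix a pair, a number of steps $m$, and the positions of $j\ge1$ jumps. Choose the sequence forwards up to the last jump, and backwards from the other end. This shows that there are at most $\lambda^{m-j}(n\lambda)^{j-1}$ candidates. The jumps of a candidate form a forest, so they are present independently, each with probability at most $(2\ell+1)/n$. The pair is therefore bad with probability at most
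$$\frac1{n\lambda}\sum_{m\le2\ell+1}\big((2\ell+2)\lambda\big)^m\le\frac{2\lambda^{4\ell+1}}n\le\frac12 .$$
Fix $\phi$ so that at least half the pairs are not bad, and keep only those pairs. The LP value is at least $Nk/4$.

Consider a simple path in $G$ of at most $\ell$ edges that joins the images of a kept pair $(s,t)$. List $s$, then the ends in $U$ of the path's non-cycle edges in order, and then $t$. Delete consecutive repetitions. Since the path is simple, the remaining vertices are distinct. They form a sequence of at most $2\ell+1$ edges and jumps, in which every run of cycle edges gives a jump. As the pair is not bad, there is no jump, so the path comes from the pair's own copy of $H$.

An integral solution thus contains at most $aNk$ paths of at most $\ell$ edges. By the bound on total capacity, it contains at most $4BNLk/\ell$ longer paths. Merging parallel edges completes the construction. ∎

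**Proof of Theorem 4.1 (Part 1):** For every $k$, Garg, Vazirani and Yannakakis [10] give a unit-capacity instance of maximum degree 3 with $O(k^2)$ vertices and $k$ pairs. In it, $x\equiv1/2$ is feasible, but no two pairs have edge-disjoint paths. Apply Lemma 4.2 with $\ell=\lfloor\gamma/6\rfloor$, $k=\lceil\sqrt\ell\,\rceil$, $L=O(k)$ and $a=1/k$. ∎

**Proof of Theorem 4.1 (Part 2):** We use a version of the hypergraph construction in [1]. Let $\ell=\lfloor c_1\gamma\rfloor$ for a small constant $c_1>0$, and put
$$\Delta=\big\lceil\ell^{B/(B+1)}(\log\ell)^{1/(B+1)}\big\rceil,\qquad m=\ell+16\Delta+1,\qquad k_0=\Delta^{3m}.$$
Take a binomial random $(B+1)$-uniform hypergraph on $k_0$ vertices with expected degree $\Delta$. It has the following properties.

- The expected number of Berge cycles of length at most $m$ is at most $\sum_{j\le m}(2B\Delta)^j=o(k_0)$.
- By Markov's inequality, with probability at least $1/2$, at most $k_0/4$ vertices have degree above $8\Delta$.
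- A fixed set of $bk_0$ vertices contains no hyperedge with probability $\exp(-\Omega(b^{B+1}\Delta k_0))$, and there are at most $(\mathrm e/b)^{bk_0}$ such sets. For $b$ a large constant multiple of $(\log\Delta/\Delta)^{1/B}$, every such set therefore contains a hyperedge with probability $1-o(1)$.

Delete the vertices of degree above $8\Delta$ and one vertex from each short cycle, together with their hyperedges. With positive probability, at least $k_0/2$ vertices remain. Let $k$ be their number. The remaining hypergraph has girth above $m$, and its independent sets have size at most $ak$, where $a=2b$.

Build $H$ as follows. For each hyperedge, create one *special edge* with two new endpoints. For each vertex $i$, create terminals $s_i,t_i$ and a *canonical path* between them. This path passes through the special edges of the hyperedges containing $i$, linked by private *connector* edges. It has at most $16\Delta+1$ edges, so we may take $L=16\Delta+2$. The maximum degree is at most $B+2$. Give every edge capacity $B$. Then $x\equiv1/2$ is feasible.

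The graph $H$ has girth above $m$. Otherwise, contracting the special edges would leave a cycle $Z$ of at most $m$ connectors. Choose a vertex $i$ that owns a connector of $Z$. Its connectors form a path, so it does not own all of $Z$. A maximal arc of $Z$ avoiding them links two different hyperedges containing $i$ without using $i$. This yields a Berge cycle of length at most $m$, a contradiction.

Every $s_i$–$t_i$ path of at most $\ell$ edges is therefore canonical. A feasible set of canonical paths corresponds to an independent set, so it has size at most $ak$. For small enough $c_1$, we have $Lk\le\lambda^{O(\ell)}\le n$ and $\lambda^{6\ell}\le n$. Both $a$ and $L/\ell$ are $O((\log\ell/\ell)^{1/(B+1)})$, and Lemma 4.2 completes the proof. ∎

## 5 Concluding Remarks

We have not optimized the exponent 40, most of which comes from the hierarchy. Some connectivity assumption is necessary for $B=1$, by the example of [10]. It would be interesting to know whether a large constant suffices.

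Our lower bounds concern the relaxation. We have not shown that it is computationally hard to beat $\sqrt\gamma$ by other means. For fixed $B\ge2$, a factor $O((\log2\gamma)^{1/(B+1)})$ also remains between the two bounds on the gap.

## A The Concentration Lemma

We use the two-sided form of the matrix Freedman inequality [17, Theorem 1.2].

**Theorem A.1** *Let $Y_t$ be a martingale difference sequence of symmetric $N\times N$ matrices, and let $\mathrm E_{t-1}$ denote expectation given the past. Suppose that always $\|Y_t\|_{\rm op}\le r$ and $\|\sum_t\mathrm E_{t-1}[Y_t^2]\|_{\rm op}\le v$. Then, for $\xi>0$,*
$$\Pr\Big[\exists t:\Big\|\sum_{s\le t}Y_s\Big\|_{\rm op}\ge\xi\Big]\le2N\exp\left(-\frac{\xi^2/2}{v+r\xi/3}\right).$$

**Proof of Lemma 3.5:** Our matrices are indexed by the clusters, of which there are at most $nh$. Orient each edge $e=uv$ arbitrarily, and define
$$\beta_e(A)=\frac{\mathbf 1_A(u)-\mathbf 1_A(v)}{\sqrt{c(\partial A)}},\qquad \mathcal L(z)=\sum_ez_e\,\beta_e\beta_e^{\mathsf T}.$$

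Each $\beta_e$ has at most $2h$ nonzero entries. For $z\ge0$ and any vector $y$, the Cauchy–Schwarz inequality gives
$$0\le y^{\mathsf T}\mathcal L(z)y\le2h\sum_Ay_A^2\frac{z(\partial A)}{c(\partial A)}\le2h\|z\|\,|y|^2.\tag{A.1}$$

In the other direction, fix $S$ and put $y_A=\sigma_A\sqrt{c(\partial A)}$, with $\sigma$ from Lemma 3.2. Then $|y|^2\le\kappa c(\partial S)$ and $\beta_e^{\mathsf T}y=\mathbf 1_S(u)-\mathbf 1_S(v)$. It follows that $y^{\mathsf T}\mathcal L(z)y=z(\partial S)$ for every real vector $z$. Hence
$$\|z\|\le\kappa\|\mathcal L(z)\|_{\rm op}.\tag{A.2}$$

Let $Y_t=\mathcal L(X_t)-\mathcal L(\bar X_t)$. By (A.1), both terms are positive semidefinite with norm at most $2h\tau$. Thus $\|Y_t\|_{\rm op}\le2h\tau$, and
$$\sum_t\mathrm E_{t-1}[Y_t^2]\preceq\sum_t\mathrm E_{t-1}[\mathcal L(X_t)^2]\preceq2h\tau\,\mathcal L\Big(\sum_t\bar X_t\Big)\preceq4h^2\tau I .$$
Apply Theorem A.1 with $\xi=\varepsilon/\kappa\le1$. By (A.2), the conclusion of the lemma fails with probability at most
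$$2nh\exp\left(-\frac{\varepsilon^2}{10h^2\kappa^2\tau}\right).$$
Since $\varepsilon^2=\log^{20}n/\lambda$ and $h^2\kappa^2\tau=O(\log^{18}n/\lambda)$, this is $\exp(-\Omega(\log^2n))$. ∎
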